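# A two-thirds law for the Hessian rows of smoothing Newton SVM algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** The total cost of building the Newton matrices in smooth SVM training is studied in this paper. Zhou et al. [Comput. Optim. Appl. 56:599–617, 2013] observed that the number of samples entering the Hessian falls quickly during a run. We determine how quickly, for the linear SVM with $m$ inputs drawn from any log-concave density on $\mathbb R^n$. For linearly separable labels, the number at iteration $k$ is within constant factors of $(2/3)^k m$, down to a floor set by the regularization and the dimension. For arbitrary labels the decay is still geometric. If the number $\nu$ of support vectors exceeds $n$ by a polylogarithmic factor, then relative accuracy $\varepsilon$ takes $O(\log\frac{m}{\nu\varepsilon})$ iterations and $O(m+\nu\log\frac1\varepsilon)$ Hessian rows in total. The constants depend only on the class proportions and the Armijo parameter. The results cover SSVM, NSSVM and the finite Newton method.

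**Keywords** SSVM · Newton method · Active set · Iteration complexity · Log-concave distribution

## 1 Introduction

Let $(x_i,y_i)\in\mathbb R^n\times\{-1,1\}$, $i=1,\dots,m$, be training samples and put $a_i=(x_i^T,1)^T$. The linear SVM with squared hinge loss and regularized bias is

$$\min_z\ f(z):=\frac12\|z\|_2^2+\frac C2\sum_{i=1}^m\max\{0,1-y_ia_i^Tz\}^2. \tag{1}$$

Lee and Mangasarian [12] applied Newton's method after smoothing the objective with a parameter $p$ (SSVM). Zhou, Cui, Ye, Liu and Zhu [17] smoothed the optimality conditions instead (NSSVM). Both algorithms converge quadratically. However, the proof uses a Lipschitz constant of the Hessian that is proportional to $Cp$, and the checkerboard experiments in [17] have $Cp=10^{12}$. Without smoothing, Newton's method terminates finitely [10, 13], but those proofs do not explain the small iteration counts either.

Global linear rates for Newton-type methods follow from Hessian stability or quasi-self-concordance [8, 9, 14]. For the smoothed problems, the quasi-self-concordance constant grows with $p$. The recent semismooth method of [2] saves Hessian evaluations, and its linear rate depends on a condition number.

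The boosting schemes of [17] rest on an empirical observation. Only $\widetilde m_k$ samples contribute to the $k$th Hessian, and $\widetilde m_k$ drops rapidly towards the number of support vectors [17, Fig. 1]. This raises a question: *at what rate does $\widetilde m_k$ fall, and how many rows does a whole run use?*

In this paper we answer it for log-concave inputs. Theorem 1 proves geometric decay for all labelings at once, with an iteration bound of the right order. The rate does not depend on $C$, $p$, $n$ or the covariance of the inputs, and we know of no earlier rate for these algorithms with this property. Theorem 2 shows that the rate is exactly $2/3$ for separable labels.

The number $2/3$ has a simple origin. A Newton step is a least squares fit to the labels of the margin violators. If these are uniform on $[-h,h]$ and labeled by their sign, the fitted slope is $3/(2h)$, so the next violators fill $[-2h/3,2h/3]$. The work is to prove that this regime attracts the algorithm from its usual starting point, in every dimension, although all steps reuse one sample.

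Two ideas come from learning theory. Geometrically shrinking bands are used in margin-based learning [3, 4], where the widths are prescribed by the algorithm. Chardon, Lerasle and Mourtada [7] bound the Hessian of logistic regression from below through two-dimensional marginals, and Lemma 2(2) below is a counterpart of their estimate.

Section 2 restates the algorithms, and Sect. 3 collects the properties of the sample. Arbitrary labels are treated in Sect. 4 and separable labels in Sect. 5. Section 6 compares the results with the experiments of [17], and Sect. 7 concludes.

## 2 SSVM and NSSVM algorithms

Write $t_\pm=\max\{\pm t,0\}$ and $\psi_p(t)=p^{-1}\log(1+\exp(pt))$. The three losses considered are

$$\ell(t)=\tfrac12\psi_p(t)^2\ \ (\text{SSVM}),\qquad \ell(t)=\int_{-\infty}^t\psi_p\ \ (\text{NSSVM}),\qquad \ell(t)=\tfrac12t_+^2\ \ (p=\infty).$$

Let $\omega=\ell''$, with $\omega(t)=1_{t>0}$ for $p=\infty$.

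We regard $\langle z\rangle:=a^Tz$ and $r_z:=1-y\langle z\rangle$ as functions of a sample. The bias vector $e=(0,\dots,0,1)^T$ has $\langle e\rangle=1$. Averages and frequencies over the training set are denoted by $\mathbb E_m$ and $\mathbb P_m$, and $\mathbb E_m[X;A]:=\mathbb E_m[X1_A]$. After division by $Cm$, the objective and the Newton matrix are

$$F(z)=\frac{\|z\|_2^2}{2Cm}+\mathbb E_m\ell(r_z),\qquad B(z)=\frac{I}{Cm}+\mathbb E_m[\omega(r_z)aa^T].$$

Put $F^*=\min F$, $F_\infty=f/(Cm)$ and $\|u\|_B^2=u^TBu$. Let $q(z)=\mathbb P_m(r_z>0)$ be the fraction of margin violators. The solution of (1) is $z^*$, and it has $\nu=mq(z^*)$ support vectors.

**Algorithm 1** (Newton–Armijo method [12, 13, 17])

- *Step 0.* Fix $\sigma\in(0,1/2)$ and set $z^0=0$, $k=0$.
- *Step 1.* Solve $B(z^k)d^k=-\nabla F(z^k)$.
- *Step 2.* Take the largest $t_k\in\{1,\frac12,\frac14,\dots\}$ with $F(z^k+t_kd^k)\le F(z^k)+\sigma t_k\nabla F(z^k)^Td^k$.
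- *Step 3.* Set $z^{k+1}=z^k+t_kd^k$, increase $k$ and return to Step 1.

Following [17], fix a threshold $\tau\in(0,1/4]$ and let $\widetilde m_k$ count the samples with $\omega(r_{z^k})\ge\tau$. Updating the Hessian iteratively touches $\widehat m_k\le\widetilde m_k+\widetilde m_{k-1}$ rows, so it suffices to study $\widetilde m_k$. The threshold enters only this count, and Algorithm 1 uses the exact matrix. We assume throughout that $p\ge\log(1/\tau)$, which implies $p>1$.

**Lemma 1** *Let $\chi(t)=\ell'(t)+(1-t)\omega(t)$. With an absolute constant $K$,*

$$\tfrac14 1_{t>0}\le\omega(t)\le K\exp(-pt_-),\qquad |\chi(t)|\le K(1+t_-)\omega(t), \tag{2}$$

$$0\le\ell(t)-\tfrac12t_+^2\le Kp^{-2}\exp(-t_-),\qquad |\ell'(t)-t_+|+|\omega(t)-1_{t>0}|\le K\exp(-p|t|/2). \tag{3}$$

*Proof* For $p=\infty$, the differences in (3) vanish and $\chi=\omega$.

For $p=1$, $\omega$ is $\psi_1'$ or $(\psi_1')^2+\psi_1\psi_1''$. Each of $\psi_1-t_+$, $\psi_1'-1_{t>0}$ and $\psi_1''$ has absolute value at most $\exp(-|t|)$. Also $\psi_1\ge t_+$, and $\psi_1'\ge1/2$ for $t>0$. This gives the bounds on $\omega$ and $\ell'$, and by integration those on $\ell$. The scaling $\ell_p(t)=p^{-2}\ell_1(pt)$ extends them to $p\ge1$.

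For $t>0$, they show that $\chi=\omega+(\ell'-t)-t(\omega-1)$ is bounded. For $t\le0$, use $0\le\ell'\le2\omega$. □

## 3 Log-concave samples and their properties

From now on, $x_1,\dots,x_m$ are independent with a common log-concave density on $\mathbb R^n$, whose mean and covariance are arbitrary. The labels are only required to be *balanced*: each class contains at least $\beta m$ samples, for a fixed $\beta>0$. They may be chosen after the inputs are seen.

The letters $c$ and $K$ denote small and large positive constants that depend only on $\beta$ and $\sigma$ and may change between occurrences. We write $X\asymp Y$ for $cY\le X\le KY$. Put

$$D=n+\lceil\log^2m\rceil,\qquad L=\log(m/D),\qquad N=DL^3,\qquad \Lambda=m/N,$$

and assume $m\ge KD$, so that $\Lambda$ exceeds any constant needed below. Define

$$\|z\|=(\mathbb E\langle z\rangle^2)^{1/2},\qquad \rho(z)=\max\{1,\|z\|\},\qquad |u|_z=\min_{\alpha\in\mathbb R}\big(|\alpha|+\|u-\alpha z\|\big).$$

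The last expression is a norm in $u$, with $|u|_z\le\|u\|$ and $|z|_z\le1$.

### 3.1 Known results

Affine images and sections of log-concave distributions are log-concave. We also use the following facts.

**(F1)** An isotropic log-concave density in dimension at most three is bounded by $K\exp(-c\|\xi\|_2)$ [11].

**(F2)** A real log-concave variable $X$ with standard deviation $\varsigma$ has density at least $c\varsigma^{-1}\min\{\mathbb P(X\le t),\mathbb P(X\ge t)\}$ at $t$ [5, Prop. 4.1].

**(F3)** A centered real log-concave variable satisfies $(\mathbb EX^4)^{1/4}\le2(\mathbb EX^2)^{1/2}$ [15]. By the triangle inequality, $\mathbb EX^4\le25(\mathbb EX^2)^2$ without centering.

The next two statements hold together on an event $\mathcal E$ of probability at least $1-1/m$, which depends only on the inputs.

**(F4)** With $\eta=KDL/m$, every intersection $A$ of at most three halfspaces satisfies $|\mathbb P_m(A)-\mathbb P(A)|\le\sqrt{\eta\,\mathbb P(A)}+\eta$. This is the relative Vapnik–Chervonenkis inequality [6, Thm. 5.1].

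**(F5)** For every $\|w\|\le1$ and $j\ge1$, the sum of $\langle w\rangle^2$ over any $j$ samples is at most $K(D+j\log^2(2m/j))$. This is [1, Thm. 3.6], applied after whitening $x$ and padding it with independent Gaussian coordinates to dimension $D$, so that $m\le\exp\sqrt D$.

All later arguments take place on $\mathcal E$.

### 3.2 Estimates near the separating hyperplane

For $\|w\|\le1$, $h>0$ and $T\ge0$, we have

$$\mathbb P\big(|\langle z\rangle|\le h,\ |\langle w\rangle|\ge T\big)\le K\min\{1,h/\|z\|\}\exp(-cT). \tag{4}$$

To see this, write $\langle z\rangle=\bar s+\varsigma\xi_1$ and $\langle w\rangle$ as affine functions of an isotropic log-concave $\xi\in\mathbb R^2$. Here and below, independent Gaussian coordinates are added in degenerate cases. Since $|\langle w\rangle|\le1+\|\xi\|_2$, (F1) bounds the probability by

$$K\exp(-cT)\int_{|\bar s+\varsigma t|\le h}\exp(-c|t|)\,dt.$$

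This proves (4) if $h\ge\|z\|/4$ or $\varsigma\ge\|z\|/2$. Otherwise the integral is at most $(2h/\varsigma)\exp(-c\|z\|/\varsigma)\le Kh/\|z\|$. With $T=0$, (4) is a small-ball bound valid for any real log-concave variable.

Take $T_0=KL$. By (F1) and (F4), at most $KDL$ samples have $|\langle w\rangle|>T_0$. Then (F5) gives

$$\mathbb E_m\big[\langle w\rangle^2;\ |\langle w\rangle|>T_0\big]\le K/\Lambda\qquad(\|w\|\le1). \tag{5}$$

Let $\Omega(h,s)=\min\{h^2,h^4/s^2\}$, which is increasing in $h\ge0$.

**Lemma 2** (1) *If $R\ge1$, $\|w\|,\|w'\|\le R$ and $h=1+|\langle w\rangle|+|\langle w'\rangle|$, then for every $z$,*

$$\mathbb E_m\Omega(h,\langle z\rangle)\le KR^3\big(1/\rho(z)+1/\Lambda\big). \tag{6}$$

(2) *There is a constant $c_0\in(0,1)$ such that, if $\rho(z)\le2c_0\Lambda$, then for every $u$,*

$$\mathbb P_m(r_z>\tfrac12)\ge\frac c{\rho(z)},\qquad \|u\|_{B(z)}^2\ge\frac{c|u|_z^2}{\rho(z)},\qquad \|u\|_{B(z)}^2\ge cq(z)^3\|u\|^2. \tag{7}$$

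*Proof* Write $s=\langle z\rangle$ and $\rho=\rho(z)$.

(1) We have $\Omega(h_1+h_2+h_3,s)\le81\sum_j\Omega(h_j,s)$, $\Omega(Rh,s)=R^2\Omega(h,s/R)$ and $1=\langle e\rangle$. So it suffices to treat $h=|\langle w\rangle|$ with $\|w\|\le1$.

Let $A_0=\{h\le1\}$ and $A_j=\{2^{j-1}<h\le2^j\}$ for $j\ge1$. On $A_j$,

$$\Omega(h,s)\le\sum_{l\ge0}4^{j+1-l}\,1\{|s|\le2^{j+l}\}.$$

By (4) and (F4), $\mathbb P_m(A_j,\ |s|\le2^{j+l})\le K2^{j+l}\exp(-c2^j)/\rho+K\eta$. Summing over $l$ and over $2^{j-1}\le T_0$ gives $K/\rho+K\eta T_0^2\le K/\rho+K/\Lambda$. The remaining samples are covered by (5).

(2) Let $J$ be any set of samples of frequency $q\ge K/\Lambda$, and let $u\ne0$. By (4) and (F4), $\mathbb P_m(|\langle u\rangle|\le cq\|u\|)\le q/2$. Hence

$$\mathbb E_m[\langle u\rangle^2;J]\ge cq^3\|u\|^2. \tag{8}$$

For small $c_0$, the third claim therefore follows from the first and (2). If $\mathbb P_m(r_z>1/2)\ge\beta/2$, the first claim is trivial and (8) gives the second.

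Otherwise, balance and (F4) show that $s\ge1/2$ and $s\le-1/2$ each have probability at least $\beta/8$. By Chebyshev's inequality, the standard deviation of $s$ is then $\asymp\rho$. So (F2) gives $\mathbb P(|s|<1/2)\ge c/\rho$.

Write $\langle u\rangle=\alpha s+\alpha_0+\alpha_1\xi$, where $\xi$ is standardized and uncorrelated with $s$. Then $|u|_z\le|\alpha|+|\alpha_0|+|\alpha_1|$. By (F1), the density of $(s,\xi)$ on $|s|<1/2$ is at most $K/\rho$ times that of an independent pair $(Y_1,Y_2)$, with $Y_1$ uniform on $[-\frac12,\frac12]$ and $Y_2$ Laplace of constant scale. The log-concave variable $\alpha Y_1+\alpha_0+\alpha_1Y_2$ has second moment at least $c|u|_z^2$. The small-ball bound yields

$$\mathbb P\big(|s|<\tfrac12,\ |\langle u\rangle|\le\theta|u|_z\big)\le K\theta/\rho.$$

Take $\theta$ to be a small constant. For small $c_0$, (F4) then gives $\mathbb P_m(|s|<\frac12,\ |\langle u\rangle|>\theta|u|_z)\ge c/\rho$. These samples have $r_z>1/2$ whatever their labels, which proves the first two claims. □

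We call $z$ *regular* if $\rho(z)\le c_0\Lambda$. The next lemma relates the row count to the objective.

**Lemma 3** *Let $Q(z)=\mathbb E_m(1+(r_z)_-)^{-2}$. Then $q(z^k)\le\widetilde m_k/m\le KQ(z^k)$, and for every $z$,*

$$q(z)\le Q(z)\le K(F_\infty(z)+1/\Lambda).$$

*If $z$ is regular, then*

$$c/\rho(z)\le q(z)\asymp Q(z)\le KF_\infty(z),\qquad F(z)\le K\big(\|z\|_{B(z)}^2+q(z)\big). \tag{9}$$

*Proof* By (2), $r>0$ implies $\omega(r)\ge\tau$, which in turn implies $r_-\le K$. This gives the first claim.

If $r_z\le0$, then $1+(r_z)_-=|\langle z\rangle|$. If $0<r_z\le1$, then $|\langle z\rangle|<1$. Hence, by (6),

$$Q(z)\le\mathbb P_m(r_z>1)+\mathbb E_m\Omega(1,\langle z\rangle)\le\mathbb P_m(r_z>\tfrac12)+K/\rho(z)+K/\Lambda.$$

For regular $z$, (7) bounds the right side by $K\mathbb P_m(r_z>\frac12)\le K\min\{q(z),F_\infty(z)\}$. For other $z$, use $1/\rho(z)\le K/\Lambda$. The last inequality in (9) follows from (2), (3) and $\frac12r_z^2\le1+\langle z\rangle^2$. □

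**Lemma 4** *Let $\rho(z)\le2c_0\Lambda$ and $z'=\gamma z+w$, where $\gamma\ge1/2$, $\|w\|\le R$ and $R\ge1$. Then for every $u$,*

$$\|u\|_{B(z')}^2\le K\|u\|_{B(z)}^2+\frac{KR^3|u|_z^2}{\rho(z)},\qquad \mathbb E_m[\ell(r_{z'});\ r_z\le0]\le\frac{KR^3}{\rho(z)}.$$

*Proof* By homogeneity assume $|u|_z=1$, so $u=\alpha z+w'$ with $|\alpha|,\|w'\|\le1$. Let $s=\langle z\rangle$ and $h=1+|\langle w\rangle|+|\langle w'\rangle|$.

Where $r_z>0$, we have $\omega(r_{z'})\le K\omega(r_z)$. Where $r_z\le0$, we have $ys=|s|$, so $r_{z'}\le h-|s|/2$. Also $|\langle u\rangle|\le|s|+h$. On these samples both $\omega(r_{z'})\langle u\rangle^2$ and $\ell(r_{z'})$ are at most $Kh^2$ if $|s|\le4h$, and at most $Ks^2\exp(-|s|/4)$ otherwise. Both are therefore at most $K\Omega(h,s)$, and (6) applies. □

## 4 Convergence rate and total cost

### 4.1 One Newton step

In this subsection $z$ is regular, and $B,q,\rho$ are evaluated at $z$. Put

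$$d=-B^{-1}\nabla F(z),\qquad z^+=z+d,\qquad \lambda=\|d\|_B,\qquad M=q\rho.$$

By (9), $M\ge c$. The key fact is that $z^+$ solves a weighted least squares problem with small responses.

**Lemma 5** *We have*

$$\|z^+\|_B^2\le Kq,\qquad \|z^+\|\le K/q\le K\rho,\qquad |z^+|_z\le K\sqrt M.$$

*Moreover, there is a constant $K_1$ such that $M\ge K_1$ implies $\lambda^2\ge cM^3/\rho$.*

*Proof* Since $\langle z\rangle=y(1-r_z)$, we have $Bz^+=Bz-\nabla F(z)=\mathbb E_m[\chi(r_z)ya]$. By (2), the Cauchy–Schwarz inequality and (9),

$$\|z^+\|_B^2=\mathbb E_m[\chi(r_z)y\langle z^+\rangle]\le K\sqrt{Q(z)}\,\|z^+\|_B\le K\sqrt q\,\|z^+\|_B.$$

The next two bounds follow from (7).

If $M\ge K_1>1$, then $\rho=\|z\|$, and (7) gives $\|z\|_B\ge c\sqrt q\,M$. Thus $\lambda\ge\|z\|_B-\|z^+\|_B\ge\sqrt q\,(cM-K)$, which proves the last claim for large $K_1$. □

**Lemma 6** *The Armijo step at $z$ satisfies $t\ge c$, and*

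$$F(z+td)-F^*\le(1-c)(F(z)-F^*).$$

*Proof* Write $d=\alpha z+w$ with $|\alpha|+\|w\|=|d|_z$. Since $|d|_z\le\|d\|$, we have $|\alpha|\rho\le2\|d\|\le K\rho$, so $|\alpha|\le K$. Also $|d|_z\le1+|z^+|_z\le K\sqrt M$. For $0\le t\le c$, Lemma 4 applies to $z+td=(1+t\alpha)z+tw$ and gives

$$\|d\|_{B(z+td)}^2\le K\lambda^2+KM^{3/2}|d|_z^2/\rho.$$

If $M\le K_1$, the last term is at most $K\lambda^2$ by (7). Otherwise it is at most $KM^{5/2}/\rho\le K\lambda^2$ by Lemma 5. We integrate twice, which is also valid for $p=\infty$ because $\ell'$ is Lipschitz, and obtain

$$F(z+td)\le F(z)-t\lambda^2+Kt^2\lambda^2.$$

So the accepted step has $t\ge c$ and decreases $F$ by at least $c\lambda^2$.

It remains to prove $F(z)-F^*\le K\lambda^2$. For small $\lambda$ we use the ellipsoid argument familiar from self-concordant functions [16]. By (7), there is a constant $c_2$ such that $\|u\|_B^2\le c_2/\rho$ implies $|u|_z\le1/2$. For such $u$, the point $z'=z+u$ has $\rho(z')\le2\rho$, and $z=\gamma z'+w'$ with $\gamma\ge2/3$ and $\|w'\|\le1$. Lemma 4 and (7), both applied at $z'$, give $B(z)\preceq KB(z')$. Hence, on this ellipsoid,

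$$F(z+u)\ge F(z)-\lambda\|u\|_B+c\|u\|_B^2.$$

If $\lambda^2\le c_3/\rho$ with $c_3$ small enough, the right side exceeds $F(z)$ on the boundary. By convexity the minimizer lies inside, and $F(z)-F^*\le K\lambda^2$.

If $\lambda^2>c_3/\rho$, then $q\le K\lambda^2$. This is immediate for $M\le K_1$ and follows from Lemma 5 otherwise. Since $\|z\|_B\le\lambda+K\sqrt q$, (9) gives $F(z)\le K\lambda^2$. □

The next lemma keeps the iterates regular. Let $\mu>0$ be the smallest eigenvalue of $\mathbb E[aa^T]$. It is needed only in Sect. 5.

**Lemma 7** *There is a constant $K_2\ge1$ such that $\|z^+\|>\max\{\rho,K_2\}$ implies*

$$q+F^*\le\frac K{\|z^+\|},\qquad F(z)\le\frac K\rho+\frac K{\mu Cm}.$$

*Proof* Lemma 5 gives $q\le K/\|z^+\|$, hence $M\le K$ and $\|z^+\|\asymp\rho$. It also gives $z^+=\gamma z+w$ with $\|w\|\le K$. For large $K_2$, this forces $|\gamma|\ge1/2$.

Let $z'=\operatorname{sign}(\gamma)z^+$. The regularizer and the samples with $r_z>0$ contribute at most $K(\|z^+\|_B^2+q)\le K/\rho$ to $F(z')$. By Lemma 4, so do the other samples. Thus $F^*\le K/\rho$.

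Next, $\langle w\rangle^2\le\langle z^+\rangle^2+\Omega(|\langle w\rangle|,\langle z^+\rangle)$. By (6),

$$\|w\|_B^2\le K/(\mu Cm)+\|z^+\|_B^2+K/\rho.$$

Now use $\|z\|_B\le2\|z^+\|_B+2\|w\|_B$ and (9). □

### 4.2 The whole run

For $0<\varepsilon\le1/2$, let $k_\varepsilon$ be the first $k$ with $F(z^k)\le(1+\varepsilon)F^*$.

**Theorem 1** *With probability at least $1-1/m$, the following holds simultaneously for all balanced labelings, all $C>0$, all $p\in[\log(1/\tau),\infty]$ and all three losses.*

(1) *If $\nu\ge KN$, then every iteration multiplies $F-F^*$ by at most $1-c$, and*

$$c\,(K^{-k}m+\nu)\le\widetilde m_k\le K\big((1-c)^km+\nu\big).$$

*Moreover, $f(z^{k_\varepsilon})\le(1+\varepsilon+K/p^2)f(z^*)$ and*

$$c\log\frac m\nu-K\le k_\varepsilon\le K\log\frac m{\nu\varepsilon},\qquad \sum_{k\le k_\varepsilon}\widetilde m_k\le K\Big(m+\nu\log\frac1\varepsilon\Big).$$

(2) *For any $\nu$, some $k'\le K\log(m/N)$ satisfies $\widetilde m_{k'}\le K(\nu+N)$ and $\sum_{k\le k'}\widetilde m_k\le Km$.*

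*Proof* The point $z^*$ minimizes the convex quadratic $\|z\|_2^2/(2Cm)+\frac12\mathbb E_m[r_z^2;\ r_{z^*}>0]$. Comparison with $z=0$ gives $F_\infty(z^*)\le\nu/(2m)$. By Lemma 3 and (3),

$$\nu/m\le Q(z^*)\le K(F_\infty(z^*)+1/\Lambda),\qquad F_\infty(z^*)\le F^*\le F_\infty(z^*)+Kp^{-2}Q(z^*).$$

Thus $F^*\le K(\nu+N)/m$ always. If $\nu\ge KN$, then $F^*\asymp\nu/m$ and $F^*\le(1+K/p^2)F_\infty(z^*)$.

We have $F(0)\le K$. As long as the preceding iterates are regular, Lemmas 3 and 6 therefore give

$$F(z^k)-F^*\le K(1-c)^k,\qquad \widetilde m_k\le K\big((1-c)^km+\nu+N\big). \tag{10}$$

(1) Each new iterate lies on the segment from $z$ to $z^+$. By Lemma 7 and induction,

$$\rho(z^k)\le\max\{K_2,K/F^*\}\le Km/\nu\le c_0\Lambda.$$

So all iterates are regular and (10) always holds. Lemma 5 also gives $\rho(z^k)\le K^k$. The lower bounds follow because $\widetilde m_k/m$ and $F(z^k)$ are at least $c/\rho(z^k)$. For the sum, use (10) and $\nu\log(m/\nu)\le m$.

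(2) Let $k'$ be the first index with $\widetilde m_{k'}\le K_3(\nu+N)$, for a large constant $K_3$. If $z^k$ is regular and $z^{k+1}$ is not, then Lemmas 3 and 7 give $\widetilde m_k\le KN$. Hence $z^0,\dots,z^{k'}$ are regular. For $k<k'$, (10) gives $N\le\widetilde m_k\le K(1-c)^km$, and both claims follow. □

*Remark 1* Misclassified samples are support vectors. So part (1) applies, for every $C$, whenever each hyperplane makes at least $KN$ training errors. For $p=\infty$ and fixed $\varepsilon$, building and factoring all the Newton matrices then costs $O(mn^2)$, the same order as one least squares fit.

## 5 Tight decay rate for separable data

Assume now that $y_ia_i^Tz_\circ>0$ for all $i$, for some $z_\circ$ with $\|z_\circ\|=1$. Put

$$\Gamma=\min\{m/N,\ (\mu Cm)^{1/3}\},\qquad \delta(\gamma)=\gamma^{-1/2}+(\gamma/\Gamma)^{1/2}+1/p.$$

Since $\ell(1-|s|)\le K\Omega(1,s)$, (6) gives

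$$F(\gamma z_\circ)\le K/\gamma\qquad(1\le\gamma\le\Gamma). \tag{11}$$

### 5.1 The limit problem

Let $S=\langle z_\circ\rangle$ and let $\pi$ be its density. By balance and (F4), $\mathbb P(\pm S>0)\ge\beta/4$, so $S$ has standard deviation $\asymp1$. By (F1) and (F2), $\pi\asymp1$ on an interval $[-t_0,t_0]$ with $t_0\ge c$. Write $\pi_0=\pi(0)$.

Let $W$ be the subspace of all $w$ for which $\langle w\rangle$ is uncorrelated with $S$. It contains $e$. Every $z$ is uniquely $\gamma z_\circ+w$ with $w\in W$, and $|\gamma|\le K\|z\|$.

Let $\mathbb E_\circ$ denote expectation under the normalized section of the input density by the hyperplane $S=0$. A standardized affine function of $x$ that is uncorrelated with $S$ has density at most $K\exp(-c|\xi|)$ under this law, by (F1). Its variance is thus at least $c$ and its second moment at most $K$. Hence $\mathbb E_\circ\langle w\rangle^2\asymp\|w\|^2$ on $W$.

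For real $g$ and $b=(|g|-1)_+$, define

$$\Psi(g)=\frac{(1-g)_+^3+(1+g)_+^3}6=\frac13+g^2+\frac{b^3}6.$$

On $W$, define the convex functions $\Phi(w)=\mathbb E_\circ\Psi(\langle w\rangle)$ and $U=\Phi-\frac13$. Then $U(w)\ge c\|w\|^2$. The next lemma says that $F(\gamma z_\circ+w)$ is close to $\pi_0\Phi(w)/\gamma$, together with two derivatives.

**Lemma 8** *Let $R\ge1$ and $2R+2\le\gamma\le\Gamma$. Let $z=\gamma z_\circ+w$ and $u=\alpha\gamma z_\circ+v$, where $w,v\in W$ and $\|w\|,\|v\|,|\alpha|\le R$. Then*

$$\frac\gamma{\pi_0}F(z),\qquad \frac\gamma{\pi_0}\nabla F(z)^Tu,\qquad \frac\gamma{\pi_0}\|u\|_{B(z)}^2$$

*are within $K_R\,\delta(\gamma)$ of the value, first derivative and second derivative at $\theta=0$ of $\Phi(w+\theta v)/(1+\theta\alpha)$.*

*Proof* Constants in this proof may depend on $R$. Fix a sign $y$, and put $t=\gamma S$ and $g=\langle w\rangle$. The margin violators with label $y$ are the samples in $A=\{0<yt<1-yg\}$. Let $X=\alpha't+\langle v'\rangle$, with $v'\in W$ and $|\alpha'|,\|v'\|\le K$. We claim that

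$$\Big|\gamma\,\mathbb E_m[X^2;A]-\pi_0\,\mathbb E_\circ\!\int X^21_A\,dt\Big|\le K\delta(\gamma), \tag{12}$$

where $t$ is a free variable in the second term.

Express $g$ and $\langle v'\rangle$ as affine functions of an isotropic $\xi\in\mathbb R^2$ uncorrelated with $S$. The joint density $\phi(s,\xi)$ of $(S,\xi)$ is log-concave and at most $K\exp(-c\|\xi\|_2)$. We first show that every intersection $P$ of at most two halfplanes satisfies

$$\Big|\int_P\phi(s,\xi)\,d\xi-\int_P\phi(0,\xi)\,d\xi\Big|\le K|s|. \tag{13}$$

We may assume $0<\theta:=|s|/t_0\le1/2$. Since $\pi(\pm t_0)\ge c$, there is $\xi_0$ with $\phi(t_0\operatorname{sign}s,\xi_0)\ge c$ and $\|\xi_0\|_2\le K$. By log-concavity,

$$\phi\big(s,(1-\theta)\xi+\theta\xi_0\big)\ge(1-K\theta)\,\phi(0,\xi).$$

The map $\xi\mapsto(1-\theta)\xi+\theta\xi_0$ has Jacobian $(1-\theta)^2$. A halfplane differs from its preimage by a strip of $\phi(0,\cdot)$-mass at most $K\theta$. Hence $\int_P\phi(s,\cdot)\ge\int_P\phi(0,\cdot)-K\theta$, and the same holds for the complement of $P$. Finally $|\pi(s)-\pi_0|\le K\theta$, because $\log\pi$ is concave and bounded on $[-t_0,t_0]$. This proves (13).

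On $A_h=A\cap\{|X|>h\}$ we have $|t|+h\le K(1+\|\xi\|_2)$. So $\mathbb P(A_h)\le K\exp(-ch)/\gamma$. In the formula

$$\gamma\,\mathbb P(A_h)=\iint_{A_h}\phi(t/\gamma,\xi)\,d\xi\,dt,$$

replace $\phi(t/\gamma,\xi)$ by $\phi(0,\xi)$. By (13), the error is at most

$$K\int\min\{|t|/\gamma,\ \exp(-c(|t|+h))\}\,dt\le K\gamma^{-1/2}\exp(-ch).$$

By (F4), replacing $\mathbb P$ by $\mathbb P_m$ adds at most $K\sqrt{\eta\gamma}\exp(-ch)+K\eta\gamma$. Integrating against $2h\,dh$ over $0\le h\le KT_0$ gives a total error of at most $K\gamma^{-1/2}+K\sqrt{\gamma/\Lambda}$. On $A$ we have $|X|\le K(1+|g|+|\langle v'\rangle|)$. By (5) and the exponential bound on $\phi$, larger $h$ therefore contribute at most $K\gamma/\Lambda$ to either term. This proves (12).

First take $p=\infty$ and omit the regularizer. On $A$, both $r_z$ and $\langle u\rangle$ have the form of $X$, so (12) and polarization apply to all three quantities. Their limits are as stated, because

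$$\sum_{y=\pm1}\frac12\int_{yt>0}\Big(1-y\big((1+\theta\alpha)t+\langle w+\theta v\rangle\big)\Big)_+^2dt=\frac{\Psi(\langle w+\theta v\rangle)}{1+\theta\alpha}.$$

The regularizer adds at most $K\gamma^3/(\mu Cm)\le K\delta(\gamma)$. By (3) and Lemma 3, smoothing changes $F(z)$ by at most $K/(p^2\gamma)$.

For the derivatives, let $h'=1+|\langle v-\alpha w\rangle|$, so that $|\langle u\rangle|\le K(|r_z|+h')$. Since $|r_z|=|\langle z-ye\rangle|$ and $\|z\pm e\|\ge\gamma/2$, (3) and (6) bound the effect of smoothing by

$$K\,\mathbb E_m\big[\exp(-p|r_z|/2)(r_z^2+h'^2)\big]\le K\sum_\pm\mathbb E_m\Omega\big(h',\langle p(z\pm e)\rangle\big)\le\frac K{p\gamma}+\frac K\Lambda.$$

After multiplication by $\gamma$, these errors are at most $K\delta(\gamma)$. □

For $w\in W$, let $w^N$ be the Newton point of $\Phi$, and let $\kappa$ be its squared Newton decrement divided by its value:

$$w^N=w-(\nabla^2\Phi)^{-1}\nabla\Phi,\qquad \kappa=\nabla\Phi^T(\nabla^2\Phi)^{-1}\nabla\Phi/\Phi.$$

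**Lemma 9** *We have $\kappa\le\min\{3/2,\,6U(w)\}$. The Newton direction of $(\alpha,v)\mapsto\Phi(w+v)/(1+\alpha)$ at the origin is*

$$\alpha=\frac{1-\kappa}{2-\kappa},\qquad v=\frac{w^N-w}{2-\kappa}. \tag{14}$$

*If $\kappa\le1$, then $U(w^N)\le\frac{19}{20}U(w)$.*

*Proof* Let $g=\langle w\rangle$. We have $\Psi'=2g+\frac12b^2\operatorname{sign}g$, $\Psi''=2+b$, and

$$\kappa\Phi=\max_{v\in W}\mathbb E_\circ\big[2\Psi'\langle v\rangle-\Psi''\langle v\rangle^2\big]\le\mathbb E_\circ[\Psi'^2/\Psi'']. \tag{15}$$

The last integrand equals $2g^2$ for $|g|\le1$ and $\frac32\Psi$ otherwise. It is at most $\min\{\frac32\Psi,\,2(\Psi-\frac13)\}$, which gives the first claim.

The Newton equations are $2\Phi\alpha-\nabla\Phi^Tv=\Phi$ and $\nabla^2\Phi\,v=-(1-\alpha)\nabla\Phi$. Their solution is (14).

Take $v=w/2$ in (15) and use $b\le g^2/4$. This gives

$$\kappa\Phi\ge\tfrac32U-\tfrac14\mathbb E_\circ b\ge\tfrac{23}{16}U.$$

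So $\kappa\le1$ implies $U\le16/21$.

Since $g-\Psi'/\Psi''=\frac12b\operatorname{sign}g$, the function $\langle w^N\rangle$ is an orthogonal projection of $\frac12b\operatorname{sign}g$ for the weight $\Psi''\ge2$. Consequently

$$V:=\mathbb E_\circ\langle w^N\rangle^2\le\tfrac18\mathbb E_\circ[(2+b)b^2]\le\tfrac34U\le\tfrac47.$$

Finally, $(|t|-1)_+^3\le\frac{27}{256}t^4$ and (F3) give

$$U(w^N)\le V+\frac{27\cdot25}{6\cdot256}V^2\le\frac34\Big(1+\frac{675}{1536}\cdot\frac47\Big)U<\frac{19}{20}U.\qquad\square$$

### 5.2 The two-thirds law

**Theorem 2** *With probability at least $1-1/m$, the following holds simultaneously for all balanced linearly separable labelings, all $C>0$, all $p\ge\max\{\log m,\log(1/\tau)\}$ and all three losses. For every $k\ge0$ with $(3/2)^k\le c\,\Gamma$,*

$$c\Big(\frac23\Big)^km\le\widetilde m_k\le K\Big(\frac23\Big)^km,\qquad F(z^k)\asymp\Big(\frac23\Big)^k.$$

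*All but at most $K$ of these iterations take the full Newton step.*

*Proof* We may assume that $\Gamma$ exceeds a large constant. Write $\rho_k=\rho(z^k)$, $F_k=F(z^k)$ and $\delta_k=\delta(\rho_k)$. Let $k_1$ be the first index with $\rho_k>c_1\Gamma$, where $c_1\le c_0$ is a small constant. For $k<k_1$, (9) and (11) give $F_k\ge c/\rho_k\ge2F^*$. By Lemma 6,

$$F_{k+1}\le(1-c)F_k\qquad(k<k_1). \tag{16}$$

In particular $k_1\le K\log m$.

*Step 1: the errors are summable.* The product $\rho_kF_k$ cannot increase in a step with $\rho_{k+1}\le\rho_k$. If $\rho_{k+1}\le K_2$, its new value is at most $K_2F_0$. In the remaining case, Lemmas 5 and 7 give $\rho_{k+1}F_{k+1}\le K\rho_kF_k\le K$. So the product stays bounded. With Lemma 3 and (16), for $j\le k<k_1$,

$$\widetilde m_k/m\asymp F_k\asymp1/\rho_k,\qquad \rho_j\le K(1-c)^{k-j}\rho_k. \tag{17}$$

These constants do not depend on $c_1$. Together with Lemma 5, (17) shows that consecutive $\rho_k$ are comparable. Since $k_1/p\le K$, it also gives $\sum_{k<k_1}\delta_k\le K$.

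By taking the constant $k_0$ large, $c_1$ small and $m$ large, we can keep $\delta_k$ below any prescribed constant for $k_0\le k<k_1$. Steps 2–4 concern these indices.

*Step 2: the iterates stay near the ray through $z_\circ$.* Write $z^k=\gamma_kz_\circ+w^k$ with $w^k\in W$. By (11), (17) and convexity, $F\le K/\rho_k$ on the segment from $\rho_kz_\circ$ to $z^k$.

On an initial fraction $c$ of this segment, the coefficient of $z_\circ$ lies in $[\rho_k/2,2\rho_k]$. If the $W$-component reached norm $R$ there, Lemma 8 would give $cR^2-K_R\delta_k\le K$. This fails for a large constant $R$ once $\delta_k$ is small. Hence $\|w^k\|\le K$.

If $\gamma_k$ were negative, the segment would contain a point of norm at most $K$, where $F\ge c$ by (9). This is impossible for large $\rho_k$. So $|\gamma_k-\rho_k|\le K$.

*Step 3: $U$ is a Lyapunov function.* Write $U_k=U(w^k)$, and let $\kappa_k$ be the value of $\kappa$ at $w^k$. In the norm $(\alpha^2+\|v\|^2)^{1/2}$, the Hessian in Lemma 9 is bounded. Its inverse is also bounded, because $\nabla^2\Phi\succeq c$ and the Schur complement is $(2-\kappa)\Phi\ge1/6$. By Lemma 8, $d^k=\alpha\gamma_kz_\circ+v$ with $(\alpha,v)$ within $K\delta_k$ of (14). We claim that, for $k_0\le k<k_1-1$,

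$$U_{k+1}\le(1-c)U_k+K\delta_k. \tag{18}$$

If $\kappa_k\le1$, then up to an error $K\delta_k$, the point $w^k$ moves a fraction $t_k/(2-\kappa_k)\in[c,1]$ of the way to $(w^k)^N$. The function $U$ is convex and Lipschitz on bounded sets, so Lemma 9 gives (18).

If $\kappa_k>1$, then (14) gives $\gamma_{k+1}\le(1+K\delta_k)\gamma_k$. By Lemma 8 and (16),

$$\Phi(w^{k+1})\le\gamma_{k+1}F_{k+1}/\pi_0+K\delta_k\le(1-c)\Phi(w^k)+K\delta_k.$$

Subtracting $1/3$ gives (18) again. Summing (18) yields $\sum_k(U_k+\delta_k)\le K$.

*Step 4: the rate.* For all but at most $K$ indices, $U_k+\delta_k$ is below a suitably small constant. At such an index, Lemma 9 gives

$$|\alpha-\tfrac12|\le K(U_k+\delta_k),\qquad \|v\|\le K\big(\sqrt{U_k}+\delta_k\big).$$

Measure values in units of $\pi_0/\gamma_k$. By Lemma 8, $\lambda^2$ is then close to $2\cdot\frac13\cdot\frac14=\frac16$, and $F(z^k)-F(z^k+d^k)$ is close to $\frac13-\frac29=\frac19$. Since $\sigma/6<1/12<1/9$, the full step is accepted, and

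$$\big|\gamma_{k+1}/\gamma_k-\tfrac32\big|\le K(U_k+\delta_k).$$

These errors are summable. The boundedly many other steps change $\rho_k$ by bounded factors. Hence $\rho_k\asymp(3/2)^k$ for all $k<k_1$. Finally, $c_1\Gamma<\rho_{k_1}\le K\rho_{k_1-1}$ gives $(3/2)^{k_1}>c\Gamma$, and (17) completes the proof. □

For isotropic inputs, the law covers the whole descent to the support vectors.

**Corollary 1** *In Theorem 2, let $x$ have mean zero and identity covariance, and let $1\le Cm\le c(m/N)^3$. Then $\nu\asymp m(Cm)^{-1/3}$ and*

$$k_{1/2}=\log_{3/2}(m/\nu)+O(1)=\tfrac13\log_{3/2}(Cm)+O(1).$$

*Proof* Here $\|z\|=\|z\|_2$ and $\Gamma=(Cm)^{1/3}\le c_0\Lambda$. If $\|z\|\le\Gamma$, then $F_\infty(z)\ge c/\Gamma$ by (9). Otherwise the regularizer gives the same bound. Thus $\nu\ge2mF_\infty(z^*)\ge cm/\Gamma\ge KN$. By (11) and the proof of Theorem 1, $\nu/m\asymp F^*\asymp1/\Gamma$.

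By Theorem 2, $F_k$ first reaches this order at $k=\log_{3/2}\Gamma+O(1)$. By Theorem 1, boundedly many further steps give $F_k\le\frac32F^*$. □

## 6 Comparison with the reported experiments

No new experiments are reported here. In [17, Fig. 1], $\widetilde m_k$ is followed from $8{,}000$ down to the reduced size $800$, and from $15{,}000$ down to $1{,}000$. The authors report that it stays above the reduced size for the first five or six iterations. Decay at the rate $2/3$ would give $\log_{3/2}10\approx5.7$ and $\log_{3/2}15\approx6.7$ iterations.

This agreement is only suggestive. That experiment uses Gaussian kernel features, which are not log-concave, and Theorem 2 leaves constant factors undetermined.

## 7 Conclusion

The decay of the Hessian row count observed in [17] is proved for linear SVMs with log-concave inputs. It is geometric for every balanced labeling, and its rate is exactly $2/3$ for separable labelings. For large $p$, SSVM, NSSVM and the finite Newton method share this rate, so smoothing neither speeds up nor slows down this phase.

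Two cases are not covered. We do not analyze the last iterations of runs that end with fewer than $KN$ support vectors, and we do not prove the law for nonlinear kernels.
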